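# When Is PhaseMax Optimal? Sharp Thresholds for Semi-Random Recovery with Black-Box Regularizers and for Certification under a Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized PhaseMax recovers a structured signal from magnitude-only measurements, given an anchor vector that has correlation $\rho$ with the signal. We ask whether any efficient algorithm can do better, for real noiseless measurements and under two natural requirements.

The first requirement is that extra correct data must do no harm: an adversary may append exact measurements to $m$ Gaussian ones. Let $d$ bound the statistical dimension of the descent cone of a convex regularizer whose value at the signal is known. We show that $O(1/\epsilon)$ rounds of regularized PhaseMax succeed when $m\ge(1+\epsilon)d/\Psi(\rho)$, for an explicit function $\Psi$. When $m\le(1-\epsilon)d/\Psi(\rho)$, every algorithm with black-box access to the regularizer needs superpolynomially many queries on some instance. This lower bound is unconditional. It assumes that $\rho$ is bounded away from one and that $\log^2n\ll d\ll\rho^3\sqrt n$, where $n$ is the dimension. The factor $1/\Psi(\rho)$ grows like $3\pi/(4\rho^3)$ for weak anchors, although $O(d/\rho^2)$ measurements suffice without the adversary. For $k$-sparse signals with $k=n^{o(1)}$, we prove a low-degree testing lower bound with the same constant.

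The second requirement is a certificate of optimality, with purely Gaussian measurements and the $\ell_1$ regularizer. Assume the $k$-part bipartite planted clique conjecture. For $m^4\le n\le m^{O(1)}$ and penalty weight $\lambda\ge m^{-1/2}$, no polynomial-time relaxation improves on the value of the PhaseMax linear program by more than $\lambda m^{1/4}\log^3m$. For fixed $\rho$ and $k=n^\alpha$, one round of PhaseMax attains the exact worst-case threshold for certified recovery.

## 1 Introduction

Phase retrieval is the problem of finding $x_0\in\mathbb R^n$ from the magnitudes $y=|Ax_0|$. When $x_0$ is structured, one hopes to succeed with far fewer than $n$ measurements. If the signs of $Ax_0$ were available, a convex regularizer would need about $d$ Gaussian measurements, where $d$ is the statistical dimension of its descent cone [1, 8].

Salehi, Abbasi and Hassibi [24] showed that an initial estimate, or *anchor*, largely makes up for the missing signs. Their regularized PhaseMax program relaxes $|Ax|=y$ to $|Ax|\le y$ and adds a regularizer. With a good anchor, it needs only a constant factor more measurements than recovery with signs.

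This compares PhaseMax with an easier problem. It leaves open whether the factor belongs to the algorithm or to phase retrieval itself. The question matters most for weak anchors, because the factor then diverges, and good anchors for structured signals are expensive to compute.

Convex programs have two familiar advantages over iterative heuristics. They cannot be hurt by additional correct measurements, and they certify their answers. We show that, in the computational models specified below, requiring either property forces the sample complexity of PhaseMax, including its leading constant.

### 1.1 Summary of contributions

- **An algorithm for every convex regularizer.** Given the value of the regularizer at the signal, iterated regularized PhaseMax recovers $x_0$ from $(1+\epsilon)d/\Psi(\rho)$ Gaussian measurements, whatever correct measurements are appended (Theorem 1). The anchor may depend on the data.

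- **A matching lower bound.** With $(1-\epsilon)d/\Psi(\rho)$ Gaussian measurements, an adversary can defeat every algorithm that makes $\exp(cd/\log n)$ queries to the regularizer (Theorem 2). This is a worst-case statement over regularizers, for $\log^2 n\ll d\ll\rho^3\sqrt n$ and $\rho$ bounded away from one. Without the adversary, $64d/\rho^2$ measurements suffice when $\rho$ is known (Proposition 1). Correct data can therefore raise the sample complexity by an unbounded factor.

- **The same threshold for sparse signals.** For a testing version of sparse recovery, low-degree polynomials fail below the same threshold when $k=n^{o(1)}$. They fail below a constant multiple of it when $k\le n^{1/4}$ (Theorem 3).

- **Optimality among efficient relaxations.** Under a planted clique conjecture, and when $n\ge m^4$, no polynomial-time certificate for the $\ell_1$-regularized problem improves appreciably on the PhaseMax linear program (Theorem 4). For fixed $\rho$ and $k=n^\alpha$, the same conjecture gives the exact worst-case threshold for certified recovery (Theorem 5).

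### 1.2 Prior work

PhaseMax was introduced in [2, 13], and structured versions were analyzed in [3, 15, 24]. Dhifallah, Thrampoulidis and Lu [9] proposed feeding the output back as the next anchor, under the name PhaseLamp. They obtained a sufficient condition for unstructured signals by applying Gordon's inequality to a planar projection of the feasible polytope. Our Theorem 1 follows that approach. These papers analyze particular programs, whereas our main results are lower bounds against general algorithms.

For $k$-sparse signals, lifted relaxations with standard penalties need about $k^2$ measurements [19, 22]. The relaxation of [20] avoids this barrier but is not known to be tractable. Hardness of certification through hidden solutions was studied in [5]. Our reduction uses the conjecture and the rotation technique of Brennan and Bresler [6].

Monotone adversaries come from the study of semi-random graphs [11]. They shift the statistical threshold for community detection [21] and affect the computational complexity of planted dense subgraph [6]. See [18] for their effect on learning. In linear sparse recovery they do not change the number of measurements that convex programs need [16].

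Several ingredients of our lower bounds are known. These include hiding a spike in a convex body [7], cancelling moments along a hidden direction [10], and the conditional and coordinate versions of the low-degree method [4, 17]. The ingredient that yields the sharp constant is an adversary that hides each measurement among exchangeable near-copies.

## 2 Preliminaries

### 2.1 Problem setup

Let $\|x_0\|=1$, let $f:\mathbb R^n\to\mathbb R$ be convex, and put $\mathcal K=\{x:f(x)\le f(x_0)\}$. We assume that $f(x_0)$ is known. This replaces the tuning of the penalty weight in [24].

For $\rho\in(0,1)$, a *$\rho$-anchor* is a unit vector $u$ with $\langle u,x_0\rangle\ge\rho$. We write
$$\tau=\sqrt{1-\rho^2},\qquad t=\rho/\tau .$$

**Definition 1** (Semi-random measurements). *First, $m$ vectors are drawn i.i.d. from $\mathcal N(0,I_n)$, independently of $(f,x_0)$. An adversary who sees everything then appends finitely many vectors and reorders the list. The algorithm receives the resulting matrix $A$ and the exact magnitudes $y=|Ax_0|$.*

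We use regularized PhaseMax in constrained form:
$$\text{maximize }\langle u,x\rangle\quad\text{subject to}\quad f(x)\le f(x_0),\quad |Ax|\le y. \tag{1}$$
The *iterated* algorithm solves (1), replaces $u$ by the normalized solution, and repeats. "With high probability" (w.h.p.) means with probability tending to one.

### 2.2 Statistical dimension and two threshold functions

Let $\mathcal T$ be the closed cone generated by $\mathcal K-x_0$. Throughout, $d$ is an upper bound on its statistical dimension $\mathbb E\|\Pi_{\mathcal T}\gamma\|^2$, where $\gamma\sim\mathcal N(0,I_n)$. This cone depends on $f$ and $x_0$ but not on the anchor. With signs, $(1+o(1))d$ Gaussian measurements suffice, even in the semi-random model. For the $\ell_1$ norm and a $k$-sparse signal one may take $d=2k\log(n/k)+O(k)$ [1, 8].

**Definition 2.** *Let $(\omega,z)$ be standard normal variables with correlation $\rho$. Set*
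$$\psi(\rho)=\frac{\arcsin\rho-\rho\tau}{\pi},\qquad 
\Psi(\rho)=\frac{\mathbb E\,(\rho|\omega|-|z|)_+^2}{1-\rho^2}. \tag{2}$$

Lemma 1 below gives the closed form
$$\pi\Psi(\rho)=\arcsin\rho-\frac{2\rho}{\tau}+\frac{1+3\rho^2}{\tau^2}\arctan\frac{\rho\tau}{1+\rho^2}. \tag{3}$$
Both functions increase from $0$ to $1/2$. As $\rho\to0$, we have $\psi\sim2\rho^3/(3\pi)$ and $\Psi\sim4\rho^3/(3\pi)$. For example, $1/\Psi(0.5)\approx21.4$ and $1/\Psi(0.9)\approx3.7$.

## 3 Main Results

Section 3.1 gives the recovery guarantee, and Section 3.2 shows that it cannot be improved. Section 3.3 treats certification. The proofs are in Section 5.

### 3.1 Sufficient recovery condition

**Theorem 1** (Recovery). *Fix $\epsilon\in(0,1)$ and let $d\to\infty$, with $n$, $f$, $x_0$ and $\rho\in(0,1)$ varying arbitrarily. The following hold w.h.p., simultaneously for all appended measurements and all $\rho$-anchors.*

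1. *If $m\ge(1+\epsilon)d/\psi(\rho)$, then $x_0$ is the unique solution of (1).*
2. *If $m\ge(1+\epsilon)d/\Psi(\rho)$, then the iterated algorithm outputs $x_0$ within $\lceil20/\epsilon\rceil+1$ rounds, however ties are broken.*

### 3.2 Precise threshold in the semi-random model

A *black-box algorithm* knows $A,y,u,\rho,d$ and $f(x_0)$. It may use randomness and unlimited computation, but it learns about $f$ only through queries. Each query asks for one of the following:

- the value and a subgradient of $f$ at a point;
- the projection of a point onto $\mathcal K$;
- a maximizer of a linear function over $\mathcal K\cap P$, for any polyhedron $P$ containing the origin.

The oracle may return any valid answer. Solving (1) is a single query, so the iterated algorithm makes $O(1/\epsilon)$ queries.

**Theorem 2** (Matching lower bound). *Fix $\epsilon,\bar\rho\in(0,1)$. There are constants $J,c>0$ with the following property. Let $n\to\infty$ with*
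$$0<\rho\le\bar\rho,\qquad d/\log^2n\to\infty,\qquad d/\rho^3=o(\sqrt n),\qquad m\le(1-\epsilon)\,d/\Psi(\rho).$$
*There is a distribution over instances in which $f$ is a norm, $\mathcal T$ has statistical dimension at most $d$, and $\langle u,x_0\rangle=\rho$. There is also an adversary that appends $(J-1)m$ measurements. For these, every black-box algorithm with at most $\exp(cd/\log n)$ queries outputs a vector $\hat x$ with*
$$\min_\pm\|\hat x\pm x_0\|\ge\tau/2\qquad\text{w.h.p.}$$

Thus, in this model, the worst-case price of losing the signs is exactly $1/\Psi(\rho)$. It always exceeds $2$.

**[Why the constants agree]** For a measurement vector $a$, put $\omega=\langle a,u\rangle$ and $z=\langle a,x_0\rangle$. The anchor predicts $z\approx\rho\omega$, and the measurement says $z=\pm y$. The adversary adds near-copies of $a$ with both signs, which lets it move the conditional mean of $z$ almost anywhere in $[-y,y]$. What it cannot remove is the distance from $\rho\omega$ to that interval. This distance is exactly the amount by which $\rho u$ violates the PhaseMax constraint.

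The adversary is essential to the lower bound.

**Proposition 1** (Purely Gaussian measurements). *Suppose that nothing is appended, that $\rho=\langle u,x_0\rangle$ is known, and that $d\to\infty$. If $m\ge64d/\rho^2$, then one projection onto $\mathcal K$ followed by one solution of (1) recovers $x_0$ w.h.p.*

#### 3.2.1 Sparse recovery

The norm in Theorem 2 is constructed for the proof. We next give evidence that the same threshold governs sparse signals, where the structure is fully known.

Let $u=e_1$ and $x_0=\rho e_1+\tau v$. The unit vector $v$ is supported on a uniformly random $k$-subset of $\{2,\dots,n\}$. Given the support, its entries may have any law with $\max_jv_j^2\le(1+o(1))/k$.

Let $\mathbb P$ be the law of $(A,y)$ under the adversary of Theorem 2, which is described in Section 5.3. Under the null law $\mathbb Q$, the pair $(Ae_1,y)$ has the same distribution. The other columns are i.i.d., independent of that pair, and distributed as a column outside the support. If $m\ge k$, then almost surely no $(k+1)$-sparse vector fits data from $\mathbb Q$. Hence an exact recovery algorithm would distinguish the two laws.

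**Theorem 3** (Low-degree lower bound). *Fix $\epsilon,\bar\rho\in(0,1)$, and let $J$ be a sufficiently large constant. Let $k\to\infty$, $k\le n^{1/4}$ and $0<\rho\le\bar\rho$. Suppose that*
$$m\le(1-\epsilon)\,c_0\,\frac{k\log n}{\Psi(\rho)},$$
*where $c_0=2$ if $k=n^{o(1)}$, and $c_0=1/4$ otherwise. If $D=o(\min\{k,\,k^2\log n/m\})$, then uniformly over polynomials $F(A,y)$ of degree at most $D$,*
$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le o(1)\left(\sqrt{\operatorname{Var}_{\mathbb P}F}+\sqrt{\operatorname{Var}_{\mathbb Q}F}\right).$$

For $k=n^{o(1)}$ this matches Theorem 1, including the constant. Low-degree bounds do not cover lattice algorithms that exploit discrete entries [12], which is why we allow continuous ones.

**Example.** Take $\rho=k^{-\beta}$ with $0<\beta<1/3$. Purely Gaussian recovery needs $O(k^{1+2\beta}\log n)$ measurements. In the semi-random model PhaseMax needs $O(k^{1+3\beta}\log n)$. Below a constant multiple of that number, tests of degree $o(k^{1-3\beta})$ fail.

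### 3.3 Certification with Gaussian measurements

In this section $A$ is an $m\times n$ standard Gaussian matrix and nothing is appended. As usual in average-case reductions, we ignore the rounding of real numbers to polynomially many bits. We use the $k$-part bipartite planted clique conjecture [6, Conjecture 2.3] in the following form.

**Assumption 1.** *Consider a bipartite graph with $p$ right vertices and $M$ left vertices, the latter divided into $k_1$ known groups of equal size. Under $H_0$, edges appear independently with probability $1/2$. Under $H_1$, we also choose one uniform left vertex from each group and a uniform set of $k_2$ right vertices, and add all edges between them. Suppose that $M$ and $p$ are polynomially related, $k_1=o(\sqrt M)$ and $k_2=o(\sqrt p)$. Then the two error probabilities of every randomized polynomial-time test sum to at least $1-o(1)$.*

For the objective $L_\lambda(x)=-\langle u,x\rangle+\lambda\|x\|_1$ of [24], define
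$$\mathrm{OPT}=\inf_{|Ax|=y}L_\lambda(x),\qquad \mathrm{LP}=\inf_{|Ax|\le y}L_\lambda(x).$$
A *certifier* is a polynomial-time algorithm whose output $\mathrm{CERT}$ is at most $\mathrm{OPT}$ on every input $(A,y,u,\lambda)$. Every polynomial-time solvable relaxation, lifted or not, is a certifier.

**Theorem 4** (Efficient relaxations reduce to PhaseMax). *Suppose Assumption 1 holds. Let $m\to\infty$ and $m^4\le n\le m^{O(1)}$. Let $(x_0,u,\lambda)$ be generated in polynomial time, independently of $A$. Assume that $x_0$ is a unit vector with at most $m$ nonzero entries, $\|u\|\le1$, and $\lambda\ge m^{-1/2}$. Then every certifier satisfies*
$$\mathrm{CERT}\le\mathrm{LP}+\lambda\,m^{1/4}\log^3m\qquad\text{w.h.p.}$$

**[Size of the error]** If $x_0$ has $k$ nonzero entries of equal magnitude, its penalty is $\lambda\sqrt k$. The error term is negligible in comparison when $m\log^{12}m\ll k^2$. Taking $u=0$ gives $\mathrm{LP}=0$. So, under the hypotheses of the theorem, no efficient relaxation of phaseless $\ell_1$ minimization certifies such a signal in that range.

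The same reduction gives an exact threshold. Call an algorithm *sound* if, on every input $(A,y,u,R)$, it either abstains or outputs a maximizer of $\langle u,x\rangle$ subject to $\|x\|_1\le R$ and $|Ax|=y$. Solving (1), and abstaining unless the solution satisfies $|Ax|=y$, is sound.

**Theorem 5** (Precise threshold for certified recovery). *Fix $\rho,\alpha\in(0,1)$ and $\delta>0$. Let $k=\lfloor n^\alpha\rfloor$, $m=\lfloor2\delta k\log(n/k)\rfloor$ and $R=\|x_0\|_1$.*

1. *If $\delta>1/\psi(\rho)$, then for each $k$-sparse unit vector $x_0$ and each $\rho$-anchor, the sound version of (1) outputs $x_0$ w.h.p.*
2. *If $\delta<1/\psi(\rho)$ and Assumption 1 holds, then for some such $x_0$ and anchor, every sound polynomial-time algorithm outputs $x_0$ with probability $o(1)$.*

## 4 Conclusion and Future Directions

The overhead of regularized PhaseMax is unavoidable in two settings. For semi-random measurements and black-box regularizers, in the regime of Theorem 2, the optimal worst-case factor is $1/\Psi(\rho)$, and iterated PhaseMax attains it. For certified sparse recovery, under Assumption 1, it is $1/\psi(\rho)$, and one round attains it.

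Our lower bounds do not apply to uncertified recovery from purely Gaussian data. In particular, they do not settle the initialization problem raised in [24] for that model. It would also be valuable to treat complex measurements and the regime where $d$ is proportional to $n$, and to replace the low-degree argument by a reduction.

## 5 Proofs

### 5.1 Two technical tools

Write $\psi[s]$ and $\Psi[s]$ for the values of $\psi$ and $\Psi$ at $\rho=s/\sqrt{1+s^2}$, so that $\Psi[t]=\Psi(\rho)$. Let $g$ be standard normal, and let $Y$ be the absolute value of an independent standard normal. Polar coordinates give
$$H(s):=\mathbb E(sg-Y)_+^2=\frac{(1+s^2)\arctan s-s}{\pi}=(1+s^2)\,\psi[s].$$
Since $H'(s)=\frac2\pi s\arctan s$,
$$H(s)\le\frac{2s^3}{3\pi},\qquad H(cs)\le c^3H(s)\quad(c\ge1). \tag{4}$$

**Lemma 1.** *With $\kappa=1+2t^2$,*
$$\Psi[t]=\frac{H(t)+\kappa^2H(t/\kappa)}{1+t^2}. \tag{5}$$
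*Both $\psi$ and $\Psi$ are nondecreasing, and $2\rho^3/(3\pi)\le\psi[t]\le\Psi[t]\le\psi[2t]<1/2$.*

*Proof.* Write $Y=|z|$ and $\operatorname{sign}(z)\,\omega=\rho Y+\tau g$. Then
$$(\rho|\omega|-Y)_+^2=\tau^4\left[(tg-Y)_+^2+(-tg-\kappa Y)_+^2\right].$$
This gives (5), hence (3) and $\psi\le\Psi$. The statements about $\psi$ follow from $\psi'(\rho)=2\rho^2/(\pi\tau)$.

Now write instead $z=\rho\omega+\tau g$, with $g$ independent of $\omega$. Then $\Psi[t]=\mathbb E(|t\omega|-|t\omega+g|)_+^2$. The positive part equals $\min\{|g|,\,2t|\omega|-|g|\}_+$ when $g\omega<0$, and vanishes otherwise. It is nondecreasing in $t$. Moreover,
$$\Psi[t]\le\mathbb E\left[g^2\,\mathbf 1\{-2t<g/\omega<0\}\right]=\frac2\pi\int_0^{\arctan2t}\sin^2\phi\,d\phi=\psi[2t].\qquad\square$$

Let $\mathcal P$ be the polytope $\{x:|Ax|\le y\}$ formed by the $m$ Gaussian rows alone. Decompose any $h\in\mathbb R^n$ as
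$$h=-a\,x_0+w,\qquad w\perp x_0,\qquad r=\|w\|.$$
For $g\sim\mathcal N(0,I_m)$ independent of $y$, set $V(h)=(|(1-a)y+rg|-y)_+\in\mathbb R^m$.

**Lemma 2.** *For every compact $\Gamma\subset\mathcal T\setminus\{0\}$,*
$$\Pr\{\exists h\in\Gamma:\ x_0+h\in\mathcal P\}\le2\Pr\{\exists h\in\Gamma:\ \|V(h)\|\le(\sqrt d+d^{1/4})\|h\|\}+o(1),$$
*where the last term depends only on $d$.*

*Proof.* We use Gordon's inequality [14, 25] in the following form. For standard Gaussian $G,g,\gamma$, compact index sets, and continuous functions $w(h)$ and $\chi(h,p)$,
$$\Pr\Big\{\min_h\max_p\,\langle p,Gw\rangle+\chi\le0\Big\}\le2\Pr\Big\{\min_h\max_p\,\|w\|\langle g,p\rangle+\|p\|\langle\gamma,w\rangle+\chi\le0\Big\}.$$
No convexity is required.

Multiply each row $a_i$ by the sign of $\langle a_i,x_0\rangle$. Then $A(x_0+h)=(1-a)y+Gw$, where $G$ is standard Gaussian and independent of $y$. Condition on $y$, let $p$ range over the unit sphere, and take $\chi=(1-a)\langle p,y\rangle-\langle|p|,y\rangle$.

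If some $x_0+h$ lies in $\mathcal P$, the first min-max is at most zero. In the second, the inner maximum equals $\|V(h)\|+\langle\gamma,w\rangle$ whenever $V(h)\ne0$. Finally,
$$\langle\gamma,w\rangle\ge-\|h\|\left(\|\Pi_{\mathcal T}(-\gamma)\|+|\langle\gamma,x_0\rangle|\right).$$
By Gaussian concentration, the bracket is at most $\sqrt d+d^{1/4}$ w.h.p. $\square$

We also need a law of large numbers that stays valid as $\rho\to0$. Suppose $U(Y,g)$ is positively homogeneous of degree two and $0\le U\le Y^2+g^2$. Polar coordinates give $\mathbb EU^2\le4\,\mathbb EU$. By Chebyshev's inequality,
$$\sum_{i\le m}U(y_i,g_i)=(1+o_P(1))\,m\,\mathbb EU\qquad\text{whenever }m\,\mathbb EU\to\infty. \tag{6}$$

### 5.2 Proofs of Theorem 1 and Proposition 1

**Step 1.** *If $s>0$ and $m\psi[s]\ge(1+\epsilon)d$, then w.h.p. no nonzero $h\in\mathcal T$ with $r\ge sa$ satisfies $x_0+h\in\mathcal P$.*

Write $(a,r)=\|h\|(\cos\phi,\sin\phi)$ with $\phi\in[\arctan s,\pi]$. Entrywise,
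$$V(h)/\|h\|\ge(g\sin\phi-y\cos\phi)_+.$$
For $\phi\le\pi/2$ the right side is nondecreasing in $\phi$. By (6), its squared norm at $\phi=\arctan s$ is $(1+o_P(1))m\psi[s]$. For $\phi>\pi/2$ its squared norm is at least
$$\min\Big\{\sum_{g_i>0}g_i^2,\ \sum_{g_i>0}y_i^2\Big\}=(1+o_P(1))\,m/2,$$
and $1/2>\psi[s]$.

Apply Lemma 2 to $\{h\in\mathcal T:\|h\|=R,\ r\ge sa\}$. The resulting $o(1)$ bound does not depend on $R$. By convexity of $\mathcal P$, the events increase as $R\downarrow0$. This proves the claim.

**Step 2.** *Let $m\Psi[t]\ge(1+\epsilon)d$ and $\eta=\epsilon/20$. Then w.h.p. every $h\in\mathcal T$ with $x_0+h\in\mathcal P$ and $ta\le r\le2ta$ satisfies $\|h\|^2\le(1-\eta)a$.*

A counterexample can be scaled down to lie in the compact set
$$\Gamma=\{h\in\mathcal T:\ a>0,\ \ t\le r/a\le2t,\ \ \|h\|^2=(1-\eta)a\}.$$
For $h\in\Gamma$ put $s=r/a$. Then
$$\frac{V_i(h)^2}{\|h\|^2}=\frac{(sg_i-y_i)_+^2+(-sg_i-\kappa y_i)_+^2}{1+s^2},\qquad\kappa=\frac2a-1. \tag{7}$$
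On $\Gamma$ we have $\kappa=(1+2s^2+\eta)/(1-\eta)$.

Cover $[t,2t]$ by a bounded number of intervals $[s_j,(1+\eta)s_j]$, with $s_j=t(1+\eta)^j$. On the $j$th interval, $\kappa\le c(1+2s_j^2)$, where $c=(1+\eta)^3/(1-\eta)$. So (7) is at least
$$U_j(y_i,g_i)=\frac{(s_jg_i-y_i)_+^2+(-s_jg_i-c(1+2s_j^2)y_i)_+^2}{(1+\eta)^2(1+s_j^2)}.$$
By (4), (5) and monotonicity,
$$\mathbb EU_j\ge\frac{\Psi[s_j]}{c(1+\eta)^2}\ge(1-6\eta)\Psi[t].$$
Hence $m\,\mathbb EU_j\ge(1+0.4\epsilon)d$. The claim follows from (6) and Lemma 2.

**Step 3: the algorithms.** The events above involve neither the anchor nor the appended rows. Let the current anchor $u$ have correlation $q\ge\rho$, and put $\sigma=\sqrt{1-q^2}$.

Suppose that $x_0+h$ is feasible for (1) and $\langle u,h\rangle\ge0$. Then $h\in\mathcal T$, $x_0+h\in\mathcal P$, and $qa\le\sigma r$. Consequently
$$r\ge ta,\qquad a\le\sigma\|h\|.$$
Step 1 with $s=t$ now proves part 1.

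For part 2, Lemma 1 lets us apply Step 1 with $s=2t$. So either $h=0$ or $ta\le r<2ta$. In the second case Step 2 gives
$$\|h\|^2\le(1-\eta)a\le(1-\eta)\sigma\|h\|.$$
Thus the maximum in (1) is attained, and every maximizer is within $(1-\eta)\sigma<1$ of $x_0$. The next anchor therefore has positive correlation, and its value of $\sigma$ is smaller by a factor of at least $1-\eta$.

After $\lceil1/\eta\rceil$ rounds, $\sigma\le\tau/2$. Then $qa\le\sigma r$ forces $r\ge2ta$, so the next round returns $x_0$. $\square$

*Proof of Proposition 1.* We use a projected linear estimator in the style of [23]. Write $x_0=\rho u+\tau v$, and set $\omega_i=\langle a_i,u\rangle$ and $\varphi_i=\omega_iy_i^2$. Then $\mathbb E\,\varphi_i\langle a_i,v\rangle=2\rho\tau$ and $\mathbb E\varphi_i^2\le15$. Therefore
$$\tilde x:=\rho u+\frac{(I-uu^{\mathsf T})A^{\mathsf T}\varphi}{2\rho m}=x_0+O_P\Big(\frac1{\rho\sqrt m}\Big)v+\frac{\|\varphi\|}{2\rho m}\,\gamma',$$
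where $\gamma'$ is standard Gaussian on $\{u,v\}^\perp$.

The optimality condition for projections gives
$$\|\Pi_{\mathcal K}\tilde x-x_0\|\le\|\Pi_{\mathcal T}(\tilde x-x_0)\|\le\sqrt{15}/16+o_P(1),$$
which is below $1/4$ w.h.p. So $\Pi_{\mathcal K}\tilde x$ yields a $\sqrt{15}/4$-anchor. Since $\psi(\sqrt{15}/4)>1/3$, part 1 of Theorem 1 applies to the same measurements. $\square$

### 5.3 The adversary

Let $x_0=\rho u+\tau v$ with $u,v$ orthonormal, and fix an integer $J\ge4$. The adversary embeds each Gaussian row, independently, in a group of $J$ rows.

Write the row as $a=\omega u+gv+\xi$ with $\xi\perp u,v$. Put $z=\rho\omega+\tau g$ and $y=|z|$. Let $\bar z$ be the point of $[-(1-2/J)y,\,(1-2/J)y]$ closest to $\rho\omega$.

1. Choose $j_0\in[J]$ uniformly and set $z_{j_0}=z$. Draw the other $z_j\in\{\pm y\}$ independently with mean $(J\bar z-z)/(J-1)$. This mean lies in $[-y,y]$.
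2. Let $\Sigma=(1-1/J)\mathbf 1\mathbf 1^{\mathsf T}+I_J/J$. Draw $\xi_1,\dots,\xi_J\in\{u,v\}^\perp$ from the centered Gaussian law with covariance $\Sigma\otimes I$, conditioned on $\xi_{j_0}=\xi$.
3. Output the rows $a_j=\omega u+g_jv+\xi_j$, where $g_j=(z_j-\rho\omega)/\tau$.

Then $a_{j_0}=a$ and $|\langle a_j,x_0\rangle|=y$ for all $j$, so this is a valid adversary. Since $\Sigma$ has unit diagonal, $(\xi_j)$ has the unconditioned Gaussian law and is independent of $(\omega,y,z_1,\dots,z_J)$. Averaging over $j_0$ gives $\mathbb E[z_j\mid\omega,y]=\bar z$ for every $j$.

Project each group onto $u^\perp$ and multiply it on the left by $\Sigma^{-1/2}$. The data are then equivalent to $(\omega_i,y_i)_{i\le m}$ together with the $Jm\times(n-1)$ matrix
$$B=\zeta v^{\mathsf T}+Z. \tag{8}$$
Here $\zeta=(\zeta_1,\dots,\zeta_m)$, and $\zeta_i=\Sigma^{-1/2}(g_1,\dots,g_J)^{\mathsf T}$ is computed from group $i$. The triples $(\omega_i,y_i,\zeta_i)$ are i.i.d., with a law that does not depend on $v$. The rows of $Z$ are i.i.d. standard Gaussian on $\{u,v\}^\perp$, independent of these triples.

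**Lemma 3.** *Let $\rho\le\bar\rho$, $\bar\zeta_i=\mathbb E[\zeta_i\mid\omega_i,y_i]$ and $\mathcal I=\mathbb E\|\bar\zeta_i\|^2$. For a constant $C$ depending only on $\bar\rho$,*
$$\mathcal I\le(1+C/J)\,\Psi(\rho),\qquad\mathbb E\|\bar\zeta_i\|^4\le C\,\Psi(\rho),\qquad\|\zeta_i\|\le J(|\omega_i|+y_i)/\tau .$$

*Proof.* The eigenvalues of $\Sigma$ are $J-1+1/J$, on the vector $\mathbf 1$, and $1/J$. This gives the last bound, and also
$$\|\bar\zeta_i\|^2\le\frac{J}{(J-1)\tau^2}\big(\rho|\omega|-(1-2/J)y\big)_+^2 .$$
The fourth moment is therefore $O(\rho^4)=O(\Psi(\rho))$. Next,
$$\big(\rho|\omega|-(1-2/J)y\big)_+^2-(\rho|\omega|-y)_+^2\le\frac8J\,\rho^2\omega^2\,\mathbf 1\{y\le2\rho|\omega|\}.$$
Given $\omega$, the density of $y$ is at most $1/\tau$. So the right side has mean $O(\rho^3/J)$, which is $O(\Psi(\rho)/J)$ by Lemma 1. $\square$

### 5.4 Proof of Theorem 2

**The instance.** Fix $u$, draw $v$ uniformly from the unit sphere of $u^\perp$, and let $x_0=\rho u+\tau v$. Put $d'=(1-\epsilon/4)d$ and $r_0=\tau\sqrt{d'/n}$. With $\mathbb B$ the Euclidean unit ball, define
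$$\mathcal K_0=[-\rho u,\rho u]+r_0\mathbb B,\qquad\mathcal K=\operatorname{conv}(\mathcal K_0\cup\{\pm x_0\}).$$
Let $f_0$ and $f$ be the norms with these unit balls. Since $x_0$ maximizes $\langle v,\cdot\rangle$ on $\mathcal K$, we have $f(x_0)=1$.

Because $0\in\mathcal K_0$, the cone $\mathcal T$ is generated by $\mathcal K_0-x_0$. Each generator is a vector of $\operatorname{span}(u,v)$ of length at least $\tau$, plus a vector of length at most $r_0$. Hence
$$\|\Pi_{\mathcal T}\gamma\|\le\frac{\tau\|\Pi_{\operatorname{span}(u,v)}\gamma\|+r_0\|\gamma\|}{\tau-r_0}.$$
So the statistical dimension is at most $(\sqrt2+\sqrt{d'})^2/(1-\sqrt{d'/n})^2$, which is at most $d$ for large $n$.

**Simulating the oracle.** The body $\mathcal K_0$ has a unique outer unit normal at each boundary point. Its support function at a unit vector $w$ is $\rho|\langle u,w\rangle|+r_0$. Call $w$ *blind* if $|\langle w,v\rangle|\le\sqrt{d'/n}$. For blind $w$ we have $|\langle w,x_0\rangle|\le\rho|\langle u,w\rangle|+r_0$. So the supporting hyperplane of $\mathcal K_0$ with normal $w$ also supports $\mathcal K$.

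Each query to $f_0$ involves at most one normal, and its answer is valid for $f$ if that normal is blind:

- For a value and subgradient at $x\ne0$, take the normal at $x/f_0(x)$. At $x=0$ the oracle returns zero.
- For the projection of $x\notin\mathcal K_0$, take the normal at the projection. Points of $\mathcal K_0$ are fixed by both projections.
- For maximization over $\mathcal K_0\cap P$, note that $0\in P\cap\operatorname{int}\mathcal K_0$. So at a maximizer, the objective is the sum of a vector normal to $P$ and a possibly zero vector normal to $\mathcal K_0$. If the latter is zero or has a blind direction, the same decomposition proves optimality over $\mathcal K\cap P$.

Let the oracle for $f$ return the answer for $f_0$ whenever it is valid.

Fix the algorithm's random seed and run it against $f_0$. List the normals that arise, together with the direction of the output if it is nonzero. This gives at most $e^{cd/\log n}+1$ unit vectors, each a function of $(\omega,y,B)$.

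If all of them are blind, the run against $f$ is identical. In that case the error exceeds $1$ if $\|\hat x\|>2$. Otherwise it is at least $|\langle\hat x\pm x_0,v\rangle|\ge\tau-2\sqrt{d/n}\ge\tau/2$. It remains to show that w.h.p. every listed vector is blind.

**Decomposing $v$.** Put $N=Jm$ and $p=n-1$. By Lemma 1, $N=O(d/\rho^3)=o(\sqrt n)$. By (8), $Bv=\zeta$, so
$$v=B^+\zeta+v',\qquad v'\in\ker B.$$
By rotation invariance, given $(\omega,y,\zeta,B)$ the vector $v'$ is uniform on a sphere of radius at most one in a space of dimension $p-N\ge n/2$. Thus, for fixed $\delta>0$ and each listed $w$,
$$\Pr\{|\langle w,v'\rangle|>\delta\sqrt{d/n}\}\le2e^{-\delta^2d/4}. \tag{9}$$

**Decoupling $B$ from $\zeta$.** Given $(\omega,y,\zeta)$, the law of $B$ is invariant under right rotations, so it is determined by the law of $BB^{\mathsf T}$. We have $BB^{\mathsf T}=\zeta\zeta^{\mathsf T}+W$, where $W$ is an $N\times N$ Wishart matrix with $p-1$ degrees of freedom.

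By the Wishart density formula, the density of $\zeta\zeta^{\mathsf T}+W$ relative to that of $W$, evaluated at $W$, is
$$\big(1-\zeta^{\mathsf T}W^{-1}\zeta\big)_+^{(p-N-2)/2}\,e^{\|\zeta\|^2/2}.$$
Here $\zeta^{\mathsf T}W^{-1}\zeta$ has the law of $\|\zeta\|^2/\chi^2_{p-N}$, and $\|\zeta\|^2=O_P(m)=o_P(\sqrt p)$. The logarithm of the ratio is therefore $O_P(\|\zeta\|^2/\sqrt p)=o_P(1)$.

The total variation distance equals $\mathbb E(1-\text{ratio})_+$, so it tends to zero. For any event determined by $(\omega,y,\zeta,B)$, we may thus assume, at a total cost of $o(1)$, that $B$ is independent of $(\omega,y,\zeta)$ and that $BB^{\mathsf T}$ has the law of $W$.

**Conclusion.** Choose $J$ so that $m\mathcal I\le(1-3\epsilon/4)d$. By Lemma 3, $\|\bar\zeta\|^2$ has variance $O(d)$. So w.h.p.
$$\|\bar\zeta\|^2\le(1-\epsilon/2)d,\qquad\max_i(|\omega_i|+y_i)\le4\sqrt{\log n},\qquad\|B^+\|\le\frac{1+o(1)}{\sqrt n}.$$

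Under the decoupled law, condition on $(\omega,y,B)$ satisfying these bounds. The list is now fixed. The blocks $\zeta_i$ are independent, with means $\bar\zeta_i$ and norms $O(\sqrt{\log n})$. For a listed $w$, put $e=(B^+)^{\mathsf T}w$. Hoeffding's inequality gives
$$\Pr\{|\langle e,\zeta-\bar\zeta\rangle|>\delta\sqrt d\,\|e\|\}\le2e^{-c'd/\log n}, \tag{10}$$
where $c'>0$ depends only on $\delta$, $J$ and $\bar\rho$.

Choose $\delta$ with $\sqrt{1-\epsilon/2}+3\delta<\sqrt{1-\epsilon/4}$, and take $c=c'/2$. Union bounds in (9) and (10) show that w.h.p. every listed $w$ satisfies
$$|\langle w,v\rangle|\le\big(\sqrt{1-\epsilon/2}+3\delta\big)\sqrt{d/n}<\sqrt{d'/n}.\qquad\square$$

### 5.5 Proof of Theorem 3

We use (8) with $u=e_1$. Under $\mathbb Q$, the matrix $B$ is standard Gaussian and independent of $(\omega,y)$. Let $\mathbb P_v$ be the planted law given $v$, and let $S$ be the support of $v$. For $U\subseteq S$, let $\Lambda_U$ be the likelihood ratio of $(\omega,y,B_U)$ under $\mathbb P_v$ against $\mathbb Q$, where $B_U$ denotes the columns in $U$. Constants $C$ may depend on all fixed parameters.

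**Moments of $\Lambda_U$.** Let $1\le|U|=\ell\le D$, and put $\theta=\|v_U\|^2\le(1+o(1))\ell/k$, which tends to zero. The two laws differ only in the direction $v_U$.

In one group, that component is a vector $\xi\in\mathbb R^J$. It is standard Gaussian under $\mathbb Q$, and equals $\sqrt\theta\,\zeta_i+\sqrt{1-\theta}\,\mathcal N(0,I_J)$ under $\mathbb P_v$. In the orthonormal Hermite basis $(h_\nu)$, the likelihood ratio of the group is $1+X_1+X_2$, where
$$X_1=\sqrt\theta\,\langle\bar\zeta_i,\xi\rangle,\qquad X_2=\sum_{|\nu|\ge2}\theta^{|\nu|/2}\,\mathbb E[h_\nu(\zeta_i)\mid\omega_i,y_i]\,h_\nu(\xi).$$
Under $\mathbb Q$ these terms are centered and orthogonal, with $\mathbb EX_1^2=\theta\mathcal I$ and $\mathbb EX_1^4\le C\theta^2$. For a small constant $\theta_0$, Jensen's inequality, Mehler's formula and Lemma 3 give
$$\mathbb EX_2^2\le(\theta/\theta_0)^2(1-\theta_0^2)^{-J/2}\,\mathbb E\,e^{\theta_0\|\zeta_i\|^2/(1+\theta_0)}\le C\theta^2.$$

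Fix $s\in(0,1]$ and $\delta\in(0,1)$, and let $R_s(x)=(1+x)^{1+s}-1-(1+s)x$. For $x\ge-\delta$, Taylor's theorem gives $R_s(x)\le\frac{s(1+s)}{2(1-\delta)}x^2$. On $[-1,-\delta]$ we have $R_s\le1$. The moment bounds above give $\mathbb Q\{X_1+X_2<-\delta\}\le C\theta^2$. Multiplying over the groups,
$$\mathbb E_{\mathbb Q}\Lambda_U^{1+s}\le\exp\Big(\frac{s(1+s)}{2(1-\delta)}\,m\theta\mathcal I+Cm\theta^2\Big).$$
The assumption on $D$ gives $m\theta^2=o(\ell\log n)$. So, for large $J$, small $\delta$ and large $n$,
$$\mathbb E_{\mathbb Q}\Lambda_U^{1+s}\le n^{s\beta\ell},\qquad\beta=\tfrac12(1+s)(1-\epsilon/2)\,c_0. \tag{11}$$

**A good event.** Choose constants $s,\alpha,b$ with $k\le n^\alpha$ and
$$\beta+\alpha/s<b<1-2\alpha.$$
If $c_0=1/4$, take $s=1$ and $\alpha=1/4$. If $c_0=2$, take $s=\epsilon/2$, so that $\beta=1-\epsilon^2/4$, and take $\alpha$ small.

Let $E$ be the event that $\Lambda_U\le n^{b|U|}$ for all nonempty $U\subseteq S$ with $|U|\le D$. Since $\mathbb E_{\mathbb P_v}\Lambda_U^s=\mathbb E_{\mathbb Q}\Lambda_U^{1+s}$, Markov's inequality and (11) give
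$$\mathbb P_v(E^c)\le\sum_{\ell\ge1}\big(k\,n^{s(\beta-b)}\big)^\ell=o(1).$$

**Bounding the polynomial.** Center $F$ so that $\mathbb E_{\mathbb Q}F=0$, and write $\|\cdot\|$ for the $L^2(\mathbb Q)$ norm. Each monomial of $F$ involves at most $D$ columns of $B$. So the orthogonal Efron–Stein decomposition over columns, given $(\omega,y)$, reads $F=\sum_{|U|\le D}F_U$. Here $F_U$ depends only on $(\omega,y,B_U)$ and has mean zero in each column of $U$.

There are three kinds of terms.

- The term $F_\emptyset$ has the same centered law under $\mathbb P_v$ and $\mathbb Q$. Hence $|\mathbb E_{\mathbb P_v}F_\emptyset\mathbf 1_E|\le\|F_\emptyset\|\,\mathbb P_v(E^c)^{1/2}$.
- If $U\not\subseteq S$, integrating over a column in $U\setminus S$ gives $\mathbb E_{\mathbb P_v}F_U\mathbf 1_E=0$.
- If $\emptyset\ne U\subseteq S$, Cauchy–Schwarz and $\mathbb E_{\mathbb Q}\Lambda_U=1$ give
$$|\mathbb E_{\mathbb P_v}F_U\mathbf 1_E|\le\mathbb E_{\mathbb Q}\left[|F_U|\,\Lambda_U\mathbf 1\{\Lambda_U\le n^{b|U|}\}\right]\le\|F_U\|\,n^{b|U|/2}.$$

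Now average over $v$, using $\Pr(U\subseteq S)\le(k/(n-1))^{|U|}$, and apply Cauchy–Schwarz:
$$|\mathbb E_{\mathbb P}F\mathbf 1_E|\le\|F\|\left[o(1)+\Big(\sum_{\ell\ge1}\Big(\frac{k^2n^b}{n-1}\Big)^\ell\Big)^{1/2}\right]=o(\|F\|).$$
Finally, $|\mathbb E_{\mathbb P}F\mathbf 1_{E^c}|\le o(1)\big(|\mathbb E_{\mathbb P}F|+\sqrt{\operatorname{Var}_{\mathbb P}F}\big)$. Adding the two bounds and rearranging proves the theorem. $\square$

### 5.6 Proofs of Theorems 4 and 5

The next lemma completes a point of the PhaseMax polytope to an exact solution at small $\ell_1$ cost. Under Assumption 1, the columns that it uses are indistinguishable from Gaussian ones.

We first record a *correction step*. An $m\times2m$ Gaussian matrix $G$ has smallest singular value at least $0.4\sqrt m$ w.h.p. [26]. On this event, every $e\in\mathbb R^m$ equals $Gw$ for $w=G^+e$, and $\|w\|_1\le4\|e\|$.

**Lemma 4** (Completion). *Let $m\le p\le m^{O(1)}$. There is a randomized polynomial-time map that takes a graph as in Assumption 1 and vectors $y,z\in\mathbb R^m$ with $|z|\le y$. It returns a matrix $C\in\mathbb R^{m\times(p+2m)}$ with the following properties.*

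1. *Under $H_0$, $C$ is standard Gaussian for every $(y,z)$.*
2. *Under $H_1$, w.h.p. uniformly in $(y,z)$, there is $w$ with $|z+Cw|=y$ and*
$$\|w\|_1\le\|y\|_\infty\big(m^{1/4}+m^{3/4}p^{-1/4}\big)\log^2p .$$

*Proof.* The case $y=0$ is trivial. Take $k_1=\lfloor\sqrt m/\log m\rfloor$ groups of size $b=\lceil m/k_1\rceil$, and take $k_2=\lfloor\sqrt p/\log p\rfloor$. These parameters satisfy Assumption 1.

Split $[m]$ into $k_1$ sets of size at most $b$, and match them with the groups of left vertices. Let $W$ be the corresponding block-diagonal $m\times k_1b$ matrix. Its entries inside the blocks are independent, and those in row $i$ take the values $\pm y_i-z_i$ with mean zero. This is possible because $|z_i|\le y_i$.

Put $\nu=\max\{\|W\|,\|y\|_\infty\}$. Each block has norm $O(\|y\|_\infty\sqrt b)$ with probability at least $1-2e^{-b}$ [26, Theorem 4.4.5]. So $\nu=O(\|y\|_\infty\sqrt b)$ w.h.p.

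Form a $k_1b\times p$ matrix $X$ whose entries have independent half-normal magnitudes, with a positive sign exactly on the edges. Output $C=[C_1\ C_2]$, where
$$C_1=\nu^{-1}WX+(I-\nu^{-2}WW^{\mathsf T})^{1/2}Z,$$
and $Z\in\mathbb R^{m\times p}$ and $C_2\in\mathbb R^{m\times2m}$ are fresh Gaussian matrices. Under $H_0$ the matrix $X$ is standard Gaussian, and hence so is $C$.

Under $H_1$, condition on $W$ and on the planted left and right sets $S_1,S_2$. Since $S_1$ selects one column of each block, $|z+W\mathbf 1_{S_1}|=y$. The columns of $C_1$ indexed by $S_2$ are independent, with mean $\nu^{-1}\sqrt{2/\pi}\,W\mathbf 1_{S_1}$ and covariance at most $I$. So $w_1=\nu\sqrt{\pi/2}\,\mathbf 1_{S_2}/k_2$ satisfies
$$\|w_1\|_1=\nu\sqrt{\pi/2},\qquad\mathbb E\|C_1w_1-W\mathbf 1_{S_1}\|^2\le\frac{\pi\nu^2m}{2k_2}.$$
Remove the residual by the correction step with $C_2$. The total $\ell_1$ norm is
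$$O_P\big(\nu(1+\sqrt{m/k_2})\big)=O_P\big(\|y\|_\infty(m^{1/4}+m^{3/4}p^{-1/4})\log p\big).\qquad\square$$

*Proof of Theorem 4.* Put $p=m^2$ and $\Delta=\lambda m^{1/4}\log^3m$. Given a graph, run the following test.

1. Generate $(x_0,u,\lambda)$ and a uniform set $I\subset[n]$ of size $p+2m$. Draw Gaussian columns outside $I$.
2. Answer $H_1$ if $I$ meets the support of $x_0$ or the set $\{j:|u_j|>\lambda\}$. Each of these sets has at most $m$ elements.
3. Compute $y=|Ax_0|$, and solve the linear program with the extra constraint $x_I=0$. Call its value $\mathrm{LP}_I$. Answer $H_1$ if it is unbounded. Otherwise let $x'$ be a minimizer.
4. Fill the columns in $I$ using Lemma 4 with $z=Ax'$. Answer $H_0$ exactly when $\mathrm{CERT}>\mathrm{LP}_I+\Delta$.

Under $H_1$, suppose that step 4 is reached. Except with probability $o(1)$, we have $\|y\|_\infty\le2\sqrt{\log m}$, and the vector $w$ of Lemma 4 exists. Then
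$$\mathrm{CERT}\le\mathrm{OPT}\le L_\lambda(x'+w)\le\mathrm{LP}_I+2\lambda\|w\|_1\le\mathrm{LP}_I+\Delta .$$
So the test answers $H_0$ with probability $o(1)$.

Under $H_0$, complete $A$ with Gaussian columns if the test stops early. Then $A$ is standard Gaussian and independent of $(I,x_0,u,\lambda)$.

Suppose that $\mathrm{CERT}>\mathrm{LP}+\Delta$. Then $\mathrm{LP}$ is finite. Otherwise $L_\lambda$ would be negative at some $h\in\ker A$, and the points $x_0+sh$ would force $\mathrm{CERT}=\mathrm{OPT}=-\infty$.

Fixing an optimal value of $Ax$ and taking a basic solution gives a minimizer with at most $m$ nonzero entries, chosen independently of $I$. With probability $1-O(m^3/n)$, the set $I$ avoids this support and both sets in step 2. Then $\mathrm{LP}_I=\mathrm{LP}$, and the test answers $H_0$.

The test therefore has advantage at least $\Pr\{\mathrm{CERT}>\mathrm{LP}+\Delta\}-o(1)$. By Assumption 1, this probability tends to zero. $\square$

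*Proof of Theorem 5.* Part 1 follows from Theorem 1 with $d=(2+o(1))k\log(n/k)$.

For part 2, take $u=e_1$ and $x_0=\rho e_1+\tau v$, where $v=\mathbf 1_{\{2,\dots,k\}}/\sqrt{k-1}$. For a small constant $\beta>0$, let
$$x''=x_0-\beta\tau v+e_1/n .$$
Let $e$ be the shortest vector with $|Ax''+e|\le y$. It depends only on the first $k$ columns of $A$.

The displacement $h=-\beta\tau v$ has $a=\beta\tau^2$ and $r/a=t$. The term $e_1/n$ changes $e$ by $o_P(1)$ in norm. The identity (7) holds whenever $a>0$, so the law of large numbers gives
$$\|e\|^2=(1+o_P(1))\,m\beta^2\tau^2\tilde\psi,\qquad\tilde\psi=\psi(\rho)+\tau^2\kappa^2H(t/\kappa),\qquad\kappa=\frac2{\beta\tau^2}-1.$$
By (4), $\tilde\psi\to\psi(\rho)$ as $\beta\to0$. Fix $\beta$ so that $\delta\tilde\psi<1$.

Next we represent $e$ cheaply. Among $\lfloor n/3\rfloor$ fresh columns, select the $q=\lceil m\log n\rceil$ that have the largest inner product with $e/\|e\|$. Since $\log(n/q)\sim\log(n/k)$, these inner products are w.h.p. all at least $(1-o(1))\sqrt{2\log(n/k)}$. The components orthogonal to $e$ remain independent Gaussians, so their average has norm $O_P(\sqrt{m/q})=o_P(1)$.

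Rescale the average of the selected columns, and apply the correction step with $2m$ further columns. This gives $w'$ with $Aw'=e$ and
$$\|w'\|_1\le(1+o_P(1))\frac{\|e\|}{\sqrt{2\log(n/k)}}=(1+o_P(1))\,\beta\tau\sqrt{\delta\tilde\psi k}.$$
So, w.h.p. and for a constant $c>0$, the efficiently computable point $x'=x''+w'$ satisfies
$$|Ax'|\le y,\qquad\langle u,x'\rangle=\rho+1/n,\qquad\|x'\|_1\le\|x_0\|_1-c\sqrt k .$$

Finally, fill $p+2m$ unused columns by Lemma 4, with $p=\lfloor n/3\rfloor$ and $z=Ax'$. Make all remaining columns Gaussian.

Under $H_0$, the result is a standard Gaussian instance. Under $H_1$, w.h.p. the point $x'$ extends to an exact solution at an additional $\ell_1$ cost of
$$\big(m^{1/4}+\sqrt m\,(m/n)^{1/4}\big)\log^{O(1)}n=o(\sqrt k).$$
This solution obeys $\|x\|_1\le R$ and has a larger objective value than $x_0$, so a sound algorithm cannot output $x_0$.

Consider the test that answers $H_0$ exactly when the output is $x_0$. By Assumption 1, it answers $H_0$ with probability $o(1)$ on Gaussian instances as well. $\square$

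## References

[1] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.

[2] S. Bahmani, J. Romberg. Phase retrieval meets statistical learning theory: a flexible convex relaxation. arXiv:1610.04210.

[3] S. Bahmani, J. Romberg. Solving equations of random convex functions via anchored regression. arXiv:1702.05327.

[4] A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*, 2022.

[5] A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.

[6] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

[7] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.

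[8] V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 2012.

[9] O. Dhifallah, C. Thrampoulidis, Y. M. Lu. Phase retrieval via polytope optimization: geometry, phase transitions, and new algorithms. arXiv:1805.09555.

[10] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[11] U. Feige, J. Kilian. Heuristics for semirandom graph problems. *Journal of Computer and System Sciences*, 2001.

[12] D. Gamarnik, E. Kızıldağ, I. Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. *IEEE Transactions on Information Theory*, 2021.

[13] T. Goldstein, C. Studer. PhaseMax: convex phase retrieval via basis pursuit. arXiv:1610.07531.

[14] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

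[15] P. Hand, V. Voroninski. Compressed sensing from phaseless Gaussian measurements via linear programming in the natural parameter space. Preprint, 2016.

[16] J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Semi-random sparse recovery in nearly-linear time. arXiv:2203.04002.

[17] D. Kunisky. Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. Preprint, 2024.

[18] K. G. Larsen, C. Pabbaraju, A. Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193.

[19] X. Li, V. Voroninski. Sparse signal recovery from quadratic measurements via convex programming. arXiv:1209.4785.

[20] A. McRae, J. Romberg, M. Davenport. Optimal convex lifted sparse phase retrieval and PCA with an atomic matrix norm regularizer. arXiv:2111.04652.

[21] A. Moitra, W. Perry, A. Wein. How robust are reconstruction thresholds for community detection? arXiv:1511.01473.

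[22] S. Oymak, A. Jalali, M. Fazel, Y. Eldar, B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Transactions on Information Theory*, 2015.

[23] Y. Plan, R. Vershynin, E. Yudovina. High-dimensional estimation with geometric constraints. *Information and Inference*, 2017.

[24] F. Salehi, E. Abbasi, B. Hassibi. Learning without the phase: regularized PhaseMax achieves optimal sample complexity. *NeurIPS*, 2018.

[25] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

[26] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
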